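\documentclass[journal,10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algpseudocode}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\qed}{\hfill$\blacksquare$}

\begin{document}
\title{The Optimal Error Floor of Accelerated Linear Schemes over Multiple Access Fading Channels with Unknown Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A parameter server trains a model from analog gradients that $N$ nodes send over a noisy fading multiple access channel. The Accelerated Gradient-descent Multiple Access (AGMA) algorithm of Paul, Friedman and Cohen has two tunings. One uses the condition number $\kappa$ and has error floor $\sqrt\kappa\,\delta_N$, where $\delta_N$ measures the channel impairments. The other does not use $\kappa$ and has a $1/k^2$ transient, but its floor on quadratics is of order $\kappa\delta_N$. We determine how far the two guarantees can be combined by any scheme that is linear in the received signals, with arbitrary memory and time-varying coefficients. For nondecreasing $\ell\geq1$, a single scheme can have a $1/k^2$ transient and floor $\sqrt\kappa\,\ell(\kappa)\delta_N$ for all $\kappa$ if and only if $S=\sum_j1/\ell(4^j)$ is finite. The best constant in the transient is of order $1+S^2$. Thus a floor of order $\sqrt\kappa(\log\kappa)^{1+\epsilon}\delta_N$ is attainable, and one of order $\sqrt\kappa(\log\kappa)\delta_N$ is not. The lower bound is an integral constraint on the errors at different curvatures, and it already holds for quadratics. The matching algorithm works for all smooth strongly convex objectives. It keeps the transmissions of AGMA, stores $O(\log k)$ more vectors at the server, and is never restarted.
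\end{abstract}

\section{Introduction}

We study a wireless network in which a parameter server (PS) and $N$ nodes seek a minimizer $\theta^*$ of
\begin{equation}
F(\theta)=\frac1N\sum_{n=1}^Nf_n(\theta),\qquad\theta\in\mathbb R^d,
\end{equation}
where only node $n$ knows the loss $f_n$. The nodes send their gradients at the same time over a multiple access channel (MAC). They do not invert the channel gains, so the PS observes a randomly weighted sum of gradients in additive noise \cite{sery}.

Paul, Friedman and Cohen \cite{agma} combined this transmission scheme with Nesterov's momentum in the AGMA algorithm. Let $L$ be the Lipschitz constant of $\nabla F$, let $R$ be the initial distance to $\theta^*$, and let $\delta_N$ be the variance bound of the received gradient divided by $L$. At the recommended stepsize, their analysis gives two bounds on the error after $k$ iterations.
\begin{itemize}
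\item If $F$ is $\mu$-strongly convex and the momentum is tuned to $\kappa=L/\mu$, the error decreases geometrically to a floor of at most $\sqrt\kappa\,\delta_N$ \cite[Theorem 1]{agma}.
\item If the momentum is chosen without $\mu$, the error is $O(LR^2/k^2)+k\delta_N$ \cite[proof of Theorem 2]{agma}. The second term leads them to switch the momentum off after $N^{1-\epsilon}$ iterations.
\end{itemize}
The constant $\mu$ depends on data that the PS does not see. We therefore ask how low the floor can be for a recursion that does not use $\mu$ and keeps the $1/k^2$ transient forever.

\subsection{Related work}

Accelerated methods are known to amplify gradient errors. Devolder, Glineur and Nesterov \cite{dgn} proved that accumulation is unavoidable for a deterministic inexact oracle. For quadratics with random noise, Flammarion and Bach \cite{fb} proved a uniform-in-time bound for momentum tending to one, whose noise term is of order $\kappa\delta_N$ in our notation. They reduce this term by giving up the $1/k^2$ transient. Scheduled restarts \cite{srsgd} and modified momentum schedules \cite{ferbach} are other remedies.

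When $\mu$ is known, the trade-off between speed and floor is studied in \cite{aybat,mrj,vsl}. The closest converse to ours is that of Mohammadi, Razaviyayn and Jovanovi\'c \cite{mrj}, which concerns two-step momentum methods with constant parameters. When $\mu$ is unknown, Arjevani and Shamir \cite{as} showed that schemes with prescribed coefficients cannot have the accelerated geometric rate, even without noise. This is why we ask for a $1/k^2$ transient. Noiseless restart schemes adapt to $\mu$ at a logarithmic cost by comparing function values \cite{roulet,renegar}, which the PS does not receive.

The floor can be removed altogether by leaving our setting. One can shrink the stepsize using an estimate of $R$ \cite{lan}, which changes the dependence on the initial point. One can also compute the stepsize nonlinearly from the observed gradients \cite{unixgrad}. Our subject is the limit of linear processing, the class to which AGMA and its scheduled restarts belong.

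Several ideas below come from elsewhere. Combining damping on many time scales is the idea of aggregated momentum \cite{aggmo}, although our recursion and its guarantee are different. The converse uses two classical tools of Carleman: a resolvent inequality \cite[Sec.~XI.6]{ds} and a differential inequality for subharmonic functions \cite[App.~G]{gm}. Its form was suggested by Bode's gain--phase relation for time-invariant feedback \cite{bode}.

\subsection{Main Results}

First, we construct Damped AGMA (D-AGMA), in which the momentum variable is slowly averaged with a bank of stored vectors. It satisfies the convex bound of \cite{agma} up to a constant. Without using $\mu$, it also satisfies
\[
\E[F(\theta_k)]-F(\theta^*)=O_\epsilon\!\left(\frac{LR^2}{k^2}+\sqrt\kappa\,\log^{1+\epsilon}(2\kappa)\,\delta_N\right)
\]
for every $k\geq1$ and every smooth strongly convex objective (Theorems \ref{th:upper} and \ref{th:exact}). This lowers the floor of order $\kappa\delta_N$ in \cite{fb} by almost $\sqrt\kappa$, and it is not restricted to quadratics.

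Second, we prove a converse for all linear schemes (Theorem \ref{th:lower}). Divide the time-averaged error on a quadratic of curvature $\lambda$ by the tuned floor $\sqrt{L/\lambda}\,\delta_N$. If the scheme is accelerated, the reciprocal of this ratio has a bounded integral with respect to $d\lambda/\lambda$. A scheme can therefore match the tuned floor on only a bounded number of octaves of $\lambda$.

Third, we show that the two results match up to absolute constants (Theorem \ref{th:exact}). Over a finite horizon $K$, the price of not knowing $\mu$ is a factor $\Theta(\log K)$. We also show that when $\mu$ is known, no linear scheme with the rate of \cite[Theorem 1]{agma} improves its floor by more than a constant (Theorem \ref{th:known}). To our knowledge, neither the characterization nor these converses for arbitrary memory and time variation have appeared before.

\section{Preliminaries}

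Logarithms are natural unless a base is shown, and $\log^+=\max\{\log,0\}$. The letters $c,C$ denote positive absolute constants that may change from line to line. The Frobenius norm is $\|\cdot\|_F$. Throughout, $F$ is convex, has an $L$-Lipschitz gradient, and attains its minimum $F^*$ at $\theta^*$. We use the standard inequalities \cite{nesterov}
\begin{equation}\label{eq:smooth}
F(y)\leq F(x)+\langle\nabla F(x),y-x\rangle+\tfrac L2\|y-x\|^2,\qquad\|\nabla F(x)\|^2\leq2L(F(x)-F^*).
\end{equation}

\begin{definition}
The function $F$ has $(\mu,D)$-growth if $\|\theta-\theta^*\|^2\leq D^2+\frac2\mu(F(\theta)-F^*)$ for all $\theta$.
\end{definition}

A $\mu$-strongly convex function has $(\mu,0)$-growth. Taking $D>0$ admits objectives that are flat near their minimizers.

The next lemma is a special case of Carleman's resolvent inequality. Its short proof is recalled in Appendix \ref{app:lemmas}.

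\begin{lemma}\label{lem:carleman}
If $Z$ is a strictly lower triangular complex matrix, then $\|(I+Z)^{-1}\|\leq\exp\big((1+\|Z\|_F^2)/2\big)$.
\end{lemma}

\section{Network Model and Problem Statement}

We adopt the channel of \cite{agma}. In iteration $k=0,1,\dots$, the nodes evaluate their gradients at a common model $z_k$, and the PS obtains
\[
v_k=\frac1N\sum_{n=1}^Nh_{n,k}\nabla f_n(z_k)+w_k,\qquad w_k\sim\mathcal N\Big(0,\frac{\sigma_w^2}{E_NN^2}I_d\Big).
\]
The gains $h_{n,k}$ are i.i.d.\ with mean $\mu_h>0$ and variance $\sigma_h^2$. The noise vectors are independent of each other and of the gains, and $E_N$ is the power coefficient. Write $\hat g_k=v_k/\mu_h=\nabla F(z_k)+\xi_k$. The assumption $\E\|\nabla f_n(z_k)\|^2\leq G$ of \cite{agma} gives
\begin{equation}\label{eq:noise}
\E[\xi_k\mid\text{past}]=0,\qquad\E\|\xi_k\|^2\leq\sigma^2\triangleq\frac1{\mu_h^2}\left(\frac{\sigma_h^2G}N+\frac{d\sigma_w^2}{E_NN^2}\right).
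\end{equation}
Our upper bounds use only \eqref{eq:noise}. We assume $\sigma>0$, and set
\[
\delta_N=\sigma^2/L,\qquad R=\|\theta_0-\theta^*\|,\qquad\mathcal E_k=\E[F(z_k)]-F^*.
\]

\begin{definition}
A \emph{linear scheme} is an array of real numbers $(H_{kj})_{0\leq j<k}$. From the initial model $\theta_0$ it generates
\begin{equation}\label{eq:linear}
z_k=\theta_0-\sum_{j<k}H_{kj}\hat g_j.
\end{equation}
The array may depend on $L$, $N$, $\sigma$, the channel statistics and a horizon. It may not depend on the losses, on $\theta_0$ or on the received signals.
\end{definition}

This class contains gradient descent, heavy ball and AGMA with any prescribed schedule of stepsizes, momenta and restarts.

Let $a\geq1$, and let $\ell:[1,\infty)\to[1,\infty)$ be nondecreasing. We call $(a,\ell)$ \emph{achievable} if one linear scheme satisfies
\begin{equation}\label{eq:goal}
\mathcal E_k\leq a\frac{LR^2}{k^2}+\sqrt\kappa\,\ell(\kappa)\,\delta_N,\qquad\kappa=L/\mu,
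\end{equation}
for all $k\geq1$, all $\mu\in(0,L]$, all $\mu$-strongly convex $F$, all $\theta_0$, and all noise obeying \eqref{eq:noise}. The pair is \emph{achievable up to $K$} if \eqref{eq:goal} is required only for $k\leq K$. The problem is to find the achievable pairs.

\section{The Proposed Damped AGMA (D-AGMA) Algorithm}

Momentum close to one lets the channel noise excite oscillations that decay slowly. Friction damps them, but it also slows the steady motion that produces the $1/k^2$ rate. D-AGMA instead couples the momentum variable to running averages of itself. An average over $2^i$ iterations follows slow motion and resists oscillations with period near $2^i$. Since the relevant period is unknown, the PS keeps one average for each $i$.

The parameters are a stepsize $s$ and weights $m_1,m_2,\dots$ such that
\begin{equation}\label{eq:param}
0<s\leq1/L,\qquad m_i\geq0,\qquad\sum_im_i\leq1/8.
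\end{equation}
Put $t_k=(k+2)/2$. Let $\gamma_{i,k}=2^{-i}$ if $2^i\leq k$, and $\gamma_{i,k}=0$ otherwise. Algorithm \ref{alg} lists the updates.

\begin{algorithm}
\caption{D-AGMA}\label{alg}
\begin{algorithmic}[1]
\State Set $p_0=\theta_0$, and $b^i_0=\theta_0$ for all $i\geq1$
\For{$k=0,1,\dots$}
\State The PS broadcasts $z_k=\theta_k+(p_k-\theta_k)/t_k$
\State The nodes send $\nabla f_n(z_k)$ over the MAC, and the PS forms $\hat g_k$
\State $\theta_{k+1}=z_k-s\hat g_k$ and $q_k=p_k-st_k\hat g_k$
\State $b^i_{k+1}=b^i_k+\gamma_{i,k}(q_k-b^i_k)$ for all $i$
\State $p_{k+1}=q_k-\sum_im_i\gamma_{i,k}(q_k-b^i_k)$
\EndFor
\end{algorithmic}
\end{algorithm}

D-AGMA is a linear scheme. At most $\log_2k$ of the vectors $b^i_k$ differ from $\theta_0$, so iteration $k$ takes $O(d\log(k+2))$ time and memory at the PS. If all $m_i$ vanish, it is the AGMA recursion with stepsize $\beta=s/\mu_h$ and momentum coefficient $(k-1)/(k+2)$.

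\section{Performance Analysis}

\subsection{Analyzing D-AGMA under Convex and Strongly Convex Objectives}

\begin{theorem}\label{th:upper}
There are absolute constants $C,C_0\geq1$ such that, under \eqref{eq:noise} and \eqref{eq:param}, D-AGMA satisfies the following for all $k\geq1$.

(a) For every convex $F$ with $L$-Lipschitz gradient,
\[
\mathcal E_k\leq C\left(\frac{R^2}{sk^2}+ks\sigma^2\right).
\]

(b) If $F$ also has $(\mu,D)$-growth, then for every $i$ with $m_i>0$ and $2^i\geq C_0/\sqrt{\mu s}$,
\[
\mathcal E_k\leq C\left(\frac{R^2}{sk^2}+\frac{D^2}{s4^i}+\frac{2^i}{m_i}s\sigma^2\right).
\]
Both bounds also hold for $\E[F(\theta_k)]-F^*$.
\end{theorem}

See Appendix \ref{app:upper} for the proof.

\subsubsection{Effect of the weights on the error}
In part (b), the accumulation time $k$ is replaced by $2^i/m_i$. The index $i$ is chosen in the analysis, and the algorithm does not need to know it. For example, $s=1/L$ and $m_i=1/(8i(i+1))$ give the floor $O(\sqrt\kappa\log^2(2\kappa)\delta_N)$ for every strongly convex objective. For objectives that grow only linearly, we claim only part (a).

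\subsubsection{Effect of the transmission power on the error}
With these weights, the receiver noise contributes at most $\varepsilon$ to the bound, at every iteration, once
\[
E_N\geq\frac{C\,d\sigma_w^2\log^2(2\kappa)}{\varepsilon\,\mu_h^2N^2\sqrt{\mu L}}.
\]
The scaling $E_N=\Omega(N^{\epsilon-2})$, obtained in \cite{agma} with momentum tuned to $\mu$, therefore suffices without that tuning and without a horizon.

\subsection{A Lower Bound for All Linear Schemes}

Fix vectors $c_1,\dots,c_N$ with sum zero, and consider the losses
\begin{equation}\label{eq:instance}
f_n(\theta)=\tfrac\lambda2\|\theta\|^2+\langle c_n,\theta\rangle,\qquad F(\theta)=\tfrac\lambda2\|\theta\|^2,\qquad0<\lambda\leq L.
\end{equation}
Let $\sigma_0^2$ be the expression for $\sigma^2$ in \eqref{eq:noise} with $G$ replaced by $\frac1N\sum_n\|c_n\|^2$. We assume $\sigma_0>0$, which either fading or receiver noise can ensure.

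With exact gradients, a linear scheme produces $z_k=\varrho_k(\lambda)\theta_0$ for a real polynomial $\varrho_k$ with $\varrho_k(0)=1$. Over the noisy channel, from any $\theta_0$, define
\[
\Gamma_K(\lambda)=\frac{\sqrt{\lambda L}}{\sigma_0^2}\cdot\frac1K\sum_{k=1}^K\mathcal E_k.
\]
This is the time-averaged error in units of the tuned floor $\sqrt{L/\lambda}\,\sigma_0^2/L$.

\begin{theorem}\label{th:lower}
Let $a\geq1$ and $K\geq1$. Suppose that the $K$th model of a linear scheme is accelerated in the absence of noise, that is,
\begin{equation}\label{eq:acc}
\tfrac\lambda2\varrho_K(\lambda)^2\leq aL/K^2\qquad\text{for all }0<\lambda\leq L.
\end{equation}
Suppose also that $\lambda_K\triangleq1600\,aL\log^2(2K)/K^2\leq L$. Then $\Gamma_K(\lambda)\geq1/(66\sqrt a)$ for every $\lambda\in[\lambda_K,L]$, and
\begin{equation}\label{eq:law}
\int_{\lambda_K}^L\frac1{\Gamma_K(\lambda)}\,\frac{d\lambda}\lambda\leq C\sqrt a.
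\end{equation}
\end{theorem}

See Appendix \ref{app:lower} for the proof. Its main observation is that a small error at a real curvature $\lambda$ limits the growth of $\varrho_K$ on the complex circle of radius $\lambda$. Acceleration forces $\varrho_K$ to grow off the real axis, and \eqref{eq:law} expresses the conflict between the two.

\subsubsection{Effect of acceleration on the floor}
The pointwise bound says that an accelerated scheme has at least the tuned floor, up to a constant, at every curvature in $[\lambda_K,L]$. Inequality \eqref{eq:law} says that it must do worse at most of them, since $\int_{\lambda_K}^Ld\lambda/\lambda$ grows like $2\log K$.

\subsubsection{Scope of the bound}
Hypothesis \eqref{eq:acc} concerns only the last model, which may be any linear output of the run. The conclusion concerns the average error of the models used during the run. It therefore applies to every guarantee that holds at all iterations, as those of \cite{agma} do. It does not prevent a single final output from being better, for example through averaging.

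\subsection{The Achievable Error Floors}

\begin{theorem}\label{th:exact}
Let $a\geq1$, let $\ell\geq1$ be nondecreasing, and put $S=\sum_{j\geq0}1/\ell(4^j)$.

(a) The pair $(a,\ell)$ is achievable if $a\geq C(1+S^2)$, and only if $a\geq c(1+S^2)$. In particular, some $a$ is achievable with $\ell$ if and only if $S<\infty$.

(b) Let $\ell$ be constant and $K\geq2$. The pair is achievable up to $K$ if $a\geq C$ and $\ell\sqrt a\geq C\log K$, and only if $\ell\sqrt a\geq c\log K$.

D-AGMA attains both sufficient conditions.
\end{theorem}

See Appendix \ref{app:exact} for the proof. For instance, a factor $\ell$ that grows like $\log\kappa\,(\log\log\kappa)^{1+\epsilon}$ is achievable, and one that grows like $\log\kappa\,\log\log\kappa$ is not. For the horizon $K=\lfloor N^{1-\epsilon}\rfloor$ of \cite{agma} and a fixed, sufficiently large $a$, the best constant factor $\ell$ is $\Theta(\log N)$.

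The last theorem treats a PS that knows $\mu$.

\begin{theorem}\label{th:known}
Let $2\mu\leq L$. Suppose that a linear scheme satisfies $\varrho_k(\lambda)^2\leq Ae^{-rk}$ for all $k$ and all $\lambda\in[\mu,2\mu]$, where $A,r>0$. Then on \eqref{eq:instance} with $\lambda=\mu$,
\[
\liminf_{K\to\infty}\frac1K\sum_{k=1}^K\mathcal E_k\geq\frac{c\,r\,\sigma_0^2}\mu.
\]
\end{theorem}

See Appendix \ref{app:known} for the proof. At $r=1/\sqrt\kappa$, the right side is $c\sqrt\kappa\,\sigma_0^2/L$. Hence neither extra memory nor a time-varying schedule improves the order of the floor in \cite[Theorem 1]{agma} at the same rate.

\section{An Exactly Solvable Example}

We check that the improvement over AGMA is not only an improvement of its analysis. Take \eqref{eq:instance} with $\lambda=\mu$ and constant channel gains, so that the $\xi_k$ are i.i.d.\ with $\E\|\xi_k\|^2=\sigma^2$. With its convex tuning and $s=\beta\mu_h\leq1/L$, AGMA reads
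\[
\theta_{k+1}=(1-s\mu)\big(\theta_k+\eta_{k-1}(\theta_k-\theta_{k-1})\big)-s\xi_k,\qquad\eta_k\to1.
\]
The limiting autoregression is stable, since its roots have modulus $\sqrt{1-s\mu}$. The second moments therefore converge to their stationary values, and the Yule--Walker equations give
\[
\lim_{k\to\infty}\E[F(\theta_k)]-F^*=\frac{\sigma^2}{2\mu}\cdot\frac{2-s\mu}{4-3s\mu}\geq\frac{\kappa\,\delta_N}4.
\]
A smaller constant stepsize does not remove this floor. On the same instance, D-AGMA has floor $O(\sqrt\kappa\log^2(2\kappa)\delta_N)$.

\section{Conclusion}

We characterized, up to absolute constants, the error floors that a linear over-the-air scheme can combine with a $1/k^2$ transient when the curvature is unknown. The floor of AGMA's convex tuning can be lowered from $\kappa\delta_N$ to $\sqrt\kappa\,\ell(\kappa)\delta_N$ exactly when $\sum_j1/\ell(4^j)$ converges. Our scheme stores $O(\log k)$ vectors. We do not know whether a bounded number suffices.

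\section{Appendix}

\subsection{Lemmas and Remarks}\label{app:lemmas}

\emph{Proof of Lemma \ref{lem:carleman}:} Let $s_1\geq\dots\geq s_n$ be the singular values of $I+Z$. Their product is $1$, and $\sum_is_i^2=n+\|Z\|_F^2$. Hence
\[
\log s_n^{-2}=\sum_{i<n}\log s_i^2\leq\sum_{i<n}(s_i^2-1)\leq1+\|Z\|_F^2.
\]
Since $\|(I+Z)^{-1}\|=1/s_n$, the lemma follows. \qed

Fix a linear scheme and $K\geq1$. Regard $H=(H_{kj})_{0\leq j,k\leq K}$ as a strictly lower triangular matrix. For complex $\lambda$, put
\[
\varrho(\lambda)=(I+\lambda H)^{-1}\mathbf1,\qquad T_\lambda=\lambda(I+\lambda H)^{-1}H=I-(I+\lambda H)^{-1}.
\]
The matrix $T_\lambda$ is strictly lower triangular. On the instance \eqref{eq:instance}, we have $\hat g_j=\lambda z_j+\xi_j$, and solving \eqref{eq:linear} gives
\begin{equation}\label{eq:response}
z_k=\varrho_k(\lambda)\theta_0-\frac1\lambda\sum_{j<k}(T_\lambda)_{kj}\xi_j.
\end{equation}
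Thus the entries of $\varrho(\lambda)$ are the polynomials $\varrho_k$ introduced earlier.

\begin{lemma}\label{lem:response}
Let $0<\lambda\leq L$, $\lambda'\in\mathbb C$ and $\zeta=\lambda'/\lambda-1$. Put
\[
B_\lambda=\frac{4\|T_\lambda\|_F^2}K\left(1+\frac{\|T_\lambda\|_F^2}{K^2}\right).
\]
Then, with $\mathcal E_k$ evaluated on \eqref{eq:instance},
\begin{align}
\sum_{k=1}^K\mathcal E_k&\geq\frac{\sigma_0^2}{2\lambda}\|T_\lambda\|_F^2,\label{eq:frob}\\
\varrho(\lambda')&=(I+\zeta T_\lambda)^{-1}\varrho(\lambda),\label{eq:resolvent}\\
|\varrho_K(\lambda')-\varrho_K(\lambda)|&\leq2K^{3/2}\exp\big(KB_\lambda|\zeta|^2/4\big).\label{eq:growth}
\end{align}
\end{lemma}

\emph{Proof:} Since $\sum_nc_n=0$, we have $\sum_n\|\lambda z+c_n\|^2\geq\sum_n\|c_n\|^2$ for every $z$. Hence $\E\|\xi_j\|^2\geq\sigma_0^2$. The $\xi_j$ are square-integrable martingale differences, so they are centered and orthogonal. Now \eqref{eq:response} gives \eqref{eq:frob}.

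Identity \eqref{eq:resolvent} follows from $I+\lambda'H=(I+\lambda H)(I+\zeta T_\lambda)$. It implies
\[
\varrho(\lambda')-\varrho(\lambda)=-\zeta T_\lambda(I+\zeta T_\lambda)^{-1}(I-T_\lambda)\mathbf1.
\]
Write $t=\|T_\lambda\|_F$ and $y=|\zeta|t\sqrt{1+t^2/K^2}$. By Lemma \ref{lem:carleman} and the inequality $1+t\leq\sqrt{1+K^2}\sqrt{1+t^2/K^2}$, this vector has norm at most
\[
|\zeta|t\,e^{(1+|\zeta|^2t^2)/2}(1+t)\sqrt{K+1}\leq2K^{3/2}\,y\,e^{(1+y^2)/2}.
\]
Since $y\leq e^{(y^2-1)/2}$ and $y^2=KB_\lambda|\zeta|^2/4$, we obtain \eqref{eq:growth}. \qed

\subsection{Proof of Theorem \ref{th:upper}}\label{app:upper}

Translate so that $\theta^*=0$ and $F^*=0$. For a random vector $x$, write $|x|=(\E\|x\|^2)^{1/2}$.

Step 1 adds the stored vectors to Nesterov's potential. Steps 2--5 examine a time at which this potential is at its running maximum. Little can have been dissipated just before such a time, and we show that this forces the potential to be small.

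\medskip\noindent\emph{Step 1: Constructing the potential:}

Let $g_k=\nabla F(z_k)$. From \eqref{eq:smooth}, \eqref{eq:noise} and $sL\leq1$,
\begin{align}
\E F(\theta_{k+1})&\leq\E F(z_k)-\tfrac s2|g_k|^2+\tfrac s2\sigma^2,\label{eq:descent}\\
|q_k|^2&\leq|p_k|^2-2st_k\E\langle g_k,p_k\rangle+s^2t_k^2(|g_k|^2+\sigma^2).\nonumber
\end{align}
Since $p_k=z_k+(t_k-1)(z_k-\theta_k)$, convexity gives $\langle g_k,p_k\rangle\geq t_kF(z_k)-(t_k-1)F(\theta_k)$. Put $A_k=t_k(t_k-1)=k(k+2)/4$ and $Q_k=2s^2t_k^2\sigma^2$. Using $A_{k+1}\leq t_k^2$, we obtain
\begin{equation}\label{eq:nest}
2sA_{k+1}\E F(\theta_{k+1})+|q_k|^2\leq2sA_k\E F(\theta_k)+|p_k|^2+Q_k.
\end{equation}
For the averaging updates, writing $\gamma_i=\gamma_{i,k}\leq1/2$, we have
\begin{align*}
|b^i_{k+1}|^2&=(1-\gamma_i)|b^i_k|^2+\gamma_i|q_k|^2-\gamma_i(1-\gamma_i)|q_k-b^i_k|^2,\\
|p_{k+1}|^2&\leq\Big(1-\sum_im_i\gamma_i\Big)|q_k|^2+\sum_im_i\gamma_i|b^i_k|^2.
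\end{align*}
Define
\[
V_k=2sA_k\E F(\theta_k)+|p_k|^2+\sum_im_i|b^i_k|^2,\qquad\mathcal D_k=\frac12\sum_im_i\gamma_{i,k}|q_k-b^i_k|^2.
\]
Adding the averaging relations to \eqref{eq:nest} yields
\begin{equation}\label{eq:drift}
V_{k+1}\leq V_k-\mathcal D_k+Q_k,\qquad R^2\leq V_0\leq\tfrac98R^2.
\end{equation}

Let $M_k=\max_{j\leq k}V_j$. By \eqref{eq:nest}, $|q_j|^2\leq V_j+Q_j$. The updates also give
\begin{equation}\label{eq:theta}
\theta_{j+1}=\theta_j+(q_j-\theta_j)/t_j.
\end{equation}
So $\theta_j$, $p_j$ and $b^i_j$ are convex combinations, with deterministic weights, of $\theta_0,q_0,\dots,q_{j-1}$. Therefore
\begin{equation}\label{eq:hull}
|\theta_j|^2,\ |p_j|^2,\ |q_j|^2,\ |b^i_j|^2\leq M_k+Q_k\qquad(j\leq k).
\end{equation}
By \eqref{eq:smooth}, $F(z_k)\leq2F(\theta_k)+L\|z_k-\theta_k\|^2$. Since $z_k-\theta_k=(p_k-\theta_k)/t_k$, for $k\geq1$ we get
\begin{equation}\label{eq:error}
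\E F(\theta_k)\leq\frac{2M_k}{sk^2},\qquad\mathcal E_k\leq\frac{20(M_k+Q_k)}{sk^2}.
\end{equation}
Part (a) follows, because $M_k\leq\frac98R^2+kQ_k$ and $Q_k\leq\frac92k^2s^2\sigma^2$.

\medskip\noindent\emph{Step 2: Reduction to a running maximum:}

Fix $i$ as in part (b), and let $W=2^i\geq2$. By \eqref{eq:error}, it suffices to prove
\begin{equation}\label{eq:claim}
M_k\leq C\left(R^2+\frac{k^2D^2}{W^2}+\frac{WQ_k}{m_i}\right).
\end{equation}
The right side is nondecreasing in $k$, so we may assume $V_k=M_k$. Write $M=M_k$ and $Q=Q_k$. If $k<2W$, then \eqref{eq:claim} follows from $M\leq\frac98R^2+kQ$. It is immediate if $M\leq WQ/m_i$. In the remaining case,
\begin{equation}\label{eq:case}
k\geq2W,\qquad WQ\leq M/8,\qquad Q\leq M/16.
\end{equation}

Let $\mathcal W=\{k-W,\dots,k-1\}$. For $j\in\mathcal W$, we have $\gamma_{i,j}=1/W$ and $k/4\leq t_j\leq k$. Since $V_k\geq V_{k-W}$, summing \eqref{eq:drift} gives
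\begin{equation}\label{eq:diss}
\sum_{j\in\mathcal W}\mathcal D_j\leq WQ.
\end{equation}
Set
\[
\Delta=\sqrt{2WQ/m_i},\qquad X=\max_{k-W\leq j\leq k}|\theta_j|,\qquad Y=\Delta+kX/W.
\]

\medskip\noindent\emph{Step 3: Bounding the momentum variables:}

Keep only the $i$th term of each $\mathcal D_j$ in \eqref{eq:diss}. The Cauchy--Schwarz inequality gives $\frac1W\sum_{\mathcal W}|q_j-b^i_j|\leq\Delta$. Let $\bar b=b^i_{k-W}$. The update of $b^i$ then shows that $|b^i_j-\bar b|\leq\Delta$ on $\mathcal W$, and hence
\[
\frac1W\sum_{j\in\mathcal W}|q_j-\bar b|\leq2\Delta.
\]
Summing \eqref{eq:theta} over $\mathcal W$ gives
\[
\Big(\sum_{j\in\mathcal W}\frac1{t_j}\Big)\bar b=\theta_k-\theta_{k-W}-\sum_{j\in\mathcal W}\frac{q_j-\bar b-\theta_j}{t_j}.
\]
Thus $|\bar b|\leq2kX/W+4(2\Delta+X)\leq8Y$.

By Cauchy--Schwarz, the update of $p$ satisfies $|p_{j+1}-q_j|^2\leq\mathcal D_j$. So by \eqref{eq:diss}, the average of $|p_{j+1}-q_j|$ over $\mathcal W$ is at most $\sqrt Q\leq Y$. We conclude that
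\begin{equation}\label{eq:mom}
\frac1W\sum_{j\in\mathcal W}|q_j|\leq10Y,\qquad\frac1W\sum_{j\in\mathcal W}|p_{j+1}|\leq11Y.
\end{equation}

\medskip\noindent\emph{Step 4: Bounding the objective:}

Let $\Pi_j=p_j+\sum_lm_lb^l_j$. The averaging updates conserve this sum, so $\Pi_j-\Pi_{j+1}=st_j\hat g_j$. By \eqref{eq:hull} and \eqref{eq:case}, $|\Pi_j|\leq2\sqrt M$ for $j\leq k$. We have $z_j-\theta_j=(p_j-\theta_j)/t_j$ and $\theta_{j+1}-z_j=(q_j-p_j)/t_j$. Convexity and \eqref{eq:noise} therefore give
\begin{align*}
st_j\E F(z_j)&\leq\E\langle\Pi_j-\Pi_{j+1},z_j\rangle\\
&=\E\langle\Pi_j,\theta_j\rangle-\E\langle\Pi_{j+1},\theta_{j+1}\rangle+\frac{\E\langle\Pi_j,p_j-\theta_j\rangle+\E\langle\Pi_{j+1},q_j-p_j\rangle}{t_j}.
\end{align*}
Sum over $\mathcal W'=\mathcal W\setminus\{k-W\}$, on which \eqref{eq:mom} controls both $p_j$ and $q_j$. The first two terms telescope. Since $X\leq WY/k\leq Y$,
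\begin{equation}\label{eq:virial}
\sum_{j\in\mathcal W'}st_j\E F(z_j)\leq4\sqrt M\,X+\frac{8W\sqrt M}k(32Y+X)\leq C\frac Wk\sqrt M\,Y.
\end{equation}

\medskip\noindent\emph{Step 5: Closing the bound:}

For $j\in\mathcal W'$, relations \eqref{eq:drift} and \eqref{eq:case} give $V_{j+1}\geq V_k-WQ\geq7M/8$. On the other hand, \eqref{eq:descent} and \eqref{eq:hull} give
\[
V_{j+1}\leq2k\,st_j\E F(z_j)+\frac Q2+\sqrt{2M}\,|p_{j+1}|+\frac{M+Q}8.
\]
Average over the $W-1\geq W/2$ indices of $\mathcal W'$, and apply \eqref{eq:mom} and \eqref{eq:virial}. The result is $7M/8\leq C\sqrt M\,Y+M/4$. Hence, for an absolute constant $C_1\geq1$,
\[
M\leq C_1\left(\frac{WQ}{m_i}+\frac{k^2X^2}{W^2}\right).
\]
The indices in the definition of $X$ are at least $k/2$. The growth condition and \eqref{eq:error} therefore give $X^2\leq D^2+16M/(\mu sk^2)$. Take $C_0=\sqrt{32C_1}$. Since $W^2\geq C_0^2/(\mu s)$, the resulting multiple of $M$ on the right is at most $M/2$. This proves \eqref{eq:claim}. \qed

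\subsection{Proof of Theorem \ref{th:lower}}\label{app:lower}

Write $\lambda=Lx^2$ with $0<x\leq1$, and put
\[
B(x)=B_{Lx^2},\qquad x_K=\frac{40\sqrt a\log(2K)}K,\qquad\varepsilon=\frac{\sqrt{2a}}K.
\]
The hypotheses give $1/K\leq\varepsilon\leq x_K\leq1$.

\medskip\noindent\emph{Step 1: Constructing a subharmonic function:}

Let $P(\omega)=\omega\varrho_K(L\omega^2)$. This is an odd real polynomial with $P'(0)=1$. By \eqref{eq:acc}, $|P|\leq\varepsilon$ on $[-1,1]$. Apply \eqref{eq:growth} with $\lambda'=Lx^2e^{2\mathrm i\phi}$, for which $|\zeta|^2=4\sin^2\phi$. We get
\[
|P(xe^{\mathrm i\phi})|\leq3K^{3/2}\exp\big(KB(x)\sin^2\phi\big).
\]
Define
\[
u(\omega)=\frac1K\log^+\frac{|P(\omega)|}{3K^{3/2}},\qquad\nu(\tau)=\left(\frac2\pi\int_0^\pi u(e^{\tau+\mathrm i\phi})^2d\phi\right)^{1/2},\qquad y(\tau)=e^{-\tau}\nu(\tau).
\]
The function $u$ is subharmonic, is $\pi$-periodic in $\phi$, and vanishes near the origin. For $x=e^\tau\leq1$,
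\begin{equation}\label{eq:obstacle}
0\leq u(xe^{\mathrm i\phi})\leq B(x)\sin^2\phi,\qquad\text{and hence}\qquad\nu(\tau)\leq B(x).
\end{equation}

\medskip\noindent\emph{Step 2: Acceleration bounds $y$ from below:}

Fix $x=e^\tau\in[x_K,1]$. The continuous subharmonic function $U=\log^+(|P|/\varepsilon)$ vanishes on $[-x,x]$ and satisfies $U\leq Ku+\frac52\log(2K)$. On the upper half of the circle of radius $x$, its Fourier sine coefficients $d_n$ therefore obey
\[
\Big(\sum_{n\geq1}d_n^2\Big)^{1/2}\leq\Lambda\triangleq K\nu(\tau)+\tfrac5{\sqrt2}\log(2K).
\]
For $r<x$ and $0\leq\phi\leq\pi$, the maximum principle in the half disc gives
\[
U(re^{\mathrm i\phi})\leq\sum_{n\geq1}d_n(r/x)^n\sin n\phi\leq\Lambda\frac{r/x}{\sqrt{1-r^2/x^2}}.
\]
At $r=x/\sqrt{1+\Lambda^2}$, the right side equals $1$. Since $P$ is real, $|P|\leq e\varepsilon$ on the whole circle of this radius. Cauchy's estimate now yields
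\[
1=|P'(0)|\leq\frac{e\varepsilon(1+\Lambda)}x\leq\frac{4\sqrt a}{Kx}\big(K\nu(\tau)+5\log(2K)\big)\leq4\sqrt a\,y(\tau)+\frac12.
\]
Thus
\begin{equation}\label{eq:ylow}
y(\tau)\geq\frac1{8\sqrt a}\qquad\text{for }\log x_K\leq\tau\leq0.
\end{equation}

\medskip\noindent\emph{Step 3: Strengthening Wirtinger's inequality:}

Fix $\tau\leq0$ with $\nu=\nu(\tau)>0$, and write $B=B(e^\tau)$. Regard $u$ as a Lipschitz function of $\phi$. We claim that
\begin{equation}\label{eq:wirt}
\frac2\pi\int_0^\pi u_\phi^2\,d\phi\geq\nu^2+\frac{\nu^3}{2\pi B}.
\end{equation}
Put $\psi=u/\sin\phi$ and $t=\cot\phi$. By \eqref{eq:obstacle}, $0\leq\psi\leq B\sin\phi=B/\sqrt{1+t^2}$. Integrate the identity
\[
u_\phi^2-u^2=\psi_\phi^2\sin^2\phi+(\psi^2\sin\phi\cos\phi)_\phi.
\]
The boundary terms vanish, and we obtain
\[
\int_0^\pi(u_\phi^2-u^2)\,d\phi=\int_{-\infty}^\infty\psi_t^2\,dt.
\]
The number $\nu^2$ is the mean of $\psi^2$ under the probability density $\frac2\pi\sin^2\phi$. Hence $\psi\geq\nu$ at some point $t_1$, which must satisfy $|t_1|<B/\nu$. At $t=\pm2B/\nu$, we have $\psi\leq\nu/2$. Applying Cauchy--Schwarz on each side of $t_1$ gives
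\[
\int_{-\infty}^\infty\psi_t^2\,dt\geq\frac{\nu^2}4\left(\frac1{2B/\nu-t_1}+\frac1{2B/\nu+t_1}\right)\geq\frac{\nu^3}{4B}.
\]
This proves \eqref{eq:wirt}.

\medskip\noindent\emph{Step 4: Deriving a differential inequality:}

We apply Carleman's method with \eqref{eq:wirt} in place of the usual Wirtinger inequality. Near the zeros of $P$, the function $u$ vanishes. Elsewhere, it is the positive part of a harmonic function of $(\tau,\phi)$. Hence $u^2$ has a locally Lipschitz gradient, and
\[
(u^2)_{\tau\tau}+(u^2)_{\phi\phi}=2u_\tau^2+2u_\phi^2\quad\text{a.e.}
\]
Integrating over a period in $\phi$ gives, for almost every $\tau$,
\begin{equation}\label{eq:convex}
(\nu^2)''=\frac4\pi\int_0^\pi(u_\tau^2+u_\phi^2)\,d\phi.
\end{equation}
So $\nu^2$ is convex. It vanishes for very negative $\tau$. By \eqref{eq:ylow}, there is thus a number $\tau_*<\log x_K$ such that $\nu=0$ up to $\tau_*$, and $\nu$ is positive and nondecreasing afterwards.

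On $(\tau_*,0]$, the derivative $\nu'$ is locally Lipschitz, and Cauchy--Schwarz gives $(\nu')^2\leq\frac2\pi\int_0^\pi u_\tau^2\,d\phi$. From \eqref{eq:wirt} and \eqref{eq:convex}, we get $\nu''\geq\nu+\nu^2/(2\pi B)$ almost everywhere. Put $\chi(\tau)=e^\tau/B(e^\tau)$. This inequality and \eqref{eq:obstacle} become
\begin{equation}\label{eq:ode}
(e^{2\tau}y')'\geq\frac1{2\pi}e^{2\tau}y^2\chi,\qquad y\chi\leq1.
\end{equation}
The function $e^{2\tau}y'=e^\tau(\nu'-\nu)$ is therefore nondecreasing. It is at least $-e^\tau\nu$, which tends to $0$ as $\tau\downarrow\tau_*$. Hence $y'\geq0$ on $(\tau_*,0]$.

\medskip\noindent\emph{Step 5: Summing over the scales:}

For the integers $j\geq0$ with $\tau_j\triangleq j+\log x_K\leq0$, put
\[
y_j=y(\tau_j),\qquad I_j=\int_{\tau_j}^{\min\{\tau_j+1,0\}}\chi\,d\tau.
\]
Since $y$ is nondecreasing and $y\chi\leq1$, we have $y_jI_j\leq1$.

Suppose that $\tau_j+2\leq0$, and let $c_1=e^{-4}/(2\pi)$. Integrating \eqref{eq:ode} from $\tau_j$ shows that $y'\geq c_1y_j^2I_j$ on $[\tau_{j+1},\tau_{j+2}]$. Thus $y_{j+2}\geq y_j(1+c_1y_jI_j)$, and
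\[
\frac1{y_j}-\frac1{y_{j+2}}\geq\frac{c_1I_j}{1+c_1y_jI_j}\geq\frac{c_1I_j}2.
\]
These inequalities telescope over the even and the odd indices separately. At most two indices remain, and each has $I_j\leq1/y_j$. By \eqref{eq:ylow},
\begin{equation}\label{eq:Bint}
\int_{x_K}^1\frac{dx}{B(x)}=\sum_jI_j\leq\Big(\frac4{c_1}+2\Big)8\sqrt a.
\end{equation}

It remains to return to the error. The definition of $B$ gives $K/\|T_{Lx^2}\|_F^2\leq4/B(x)+1/K$. Together with \eqref{eq:frob}, this yields
\[
\frac1{\Gamma_K(Lx^2)}\leq\frac{2xK}{\|T_{Lx^2}\|_F^2}\leq\frac{8x}{B(x)}+\frac{2x}K\qquad(x_K\leq x\leq1).
\]
By \eqref{eq:obstacle} and \eqref{eq:ylow}, $x/B(x)\leq8\sqrt a$, so the right side is at most $66\sqrt a$. Integrating against $d\lambda/\lambda=2\,dx/x$ and using \eqref{eq:Bint} proves \eqref{eq:law}. \qed

\subsection{Proof of Theorem \ref{th:exact}}\label{app:exact}

\noindent\emph{Step 1: Necessity:}

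Use \eqref{eq:instance} with constant gains and receiver noise of total variance $\sigma^2$ in $\hat g_k$. Then \eqref{eq:noise} holds and $\sigma_0=\sigma$. By \eqref{eq:response}, $\mathcal E_K\geq\frac\lambda2\varrho_K(\lambda)^2R^2$. Letting $R\to\infty$ in \eqref{eq:goal} therefore gives \eqref{eq:acc}. Taking $R=0$ instead gives $\Gamma_K(\lambda)\leq\ell(L/\lambda)$. Whenever $\lambda_K\leq L$, Theorem \ref{th:lower} yields
\begin{equation}\label{eq:kraft}
\int_1^{L/\lambda_K}\frac{d\kappa}{\kappa\,\ell(\kappa)}\leq C\sqrt a.
\end{equation}

For part (a), let $K\to\infty$. By monotonicity of $\ell$, the limiting integral is at least $(S-1)\log4$. Since $a\geq1$, it follows that $1+S^2\leq Ca$.

For part (b), the claim is trivial if $a>K$ or if $K$ is below an absolute constant. Otherwise $L/\lambda_K\geq\sqrt K$, and \eqref{eq:kraft} gives $\ell\sqrt a\geq c\log K$.

\medskip\noindent\emph{Step 2: Sufficiency:}

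Let $C_2$ be the constant $C$ of Theorem \ref{th:upper}. Assume $a\geq C_2$, and take $s=C_2/(aL)$. The transient in that theorem is then $aLR^2/k^2$.

For part (a), let $i_0$ be the least integer with $2^{i_0}\geq2C_0/\sqrt{sL}$. Set
\[
m_{i_0+j}=\frac1{8S\,\ell(4^j)}\quad(j\geq0),\qquad m_i=0\quad(i<i_0).
\]
These weights satisfy \eqref{eq:param}. If $4^j\leq\kappa<4^{j+1}$, then $i=i_0+j$ satisfies $C_0/\sqrt{\mu s}\leq2^i\leq4C_0/\sqrt{\mu s}$. Theorem \ref{th:upper}(b) with $D=0$ bounds the noise term by
\[
CS\,\ell(\kappa)\sqrt{s/\mu}\;\sigma^2\leq\frac{CS}{\sqrt a}\sqrt\kappa\,\ell(\kappa)\,\delta_N.
\]
This gives \eqref{eq:goal} once $a\geq C(1+S^2)$.

For part (b), let $J=\lceil\log_2K\rceil$. Take $m_i=1/(8J)$ for $i\leq J$, and $m_i=0$ otherwise. Given $\mu$, let $i\geq1$ be least with $2^i\geq C_0/\sqrt{\mu s}$. If $i\leq J$, apply Theorem \ref{th:upper}(b). If $i>J$, then $k\leq K<2^i$, and we apply Theorem \ref{th:upper}(a). In both cases, the noise term is at most
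\[
CJ2^is\sigma^2\leq\frac{C\log K}{\sqrt a}\sqrt\kappa\,\delta_N.
\]
This gives \eqref{eq:goal} for $k\leq K$ once $\ell\sqrt a\geq C\log K$. \qed

\subsection{Proof of Theorem \ref{th:known}}\label{app:known}

Here $O(1)$ denotes a quantity bounded independently of $K$. By hypothesis, $\|\varrho(\mu)\|=O(1)$. On the circle $|\lambda'-\mu|=2\mu$, identity \eqref{eq:resolvent} and Lemma \ref{lem:carleman} give
\[
\log|\varrho_K(\lambda')|\leq2\|T_\mu\|_F^2+O(1).
\]
On the segment $[\mu,2\mu]$, we have $\log|\varrho_K|\leq-rK/2+O(1)$.

Consider the disc bounded by this circle with the segment removed. It contains the origin. Let $\varpi\in(0,1)$ be the harmonic measure of the segment seen from the origin. By scaling, $\varpi$ is an absolute constant. The maximum principle for the subharmonic function $\log|\varrho_K|$ gives
\[
0=\log|\varrho_K(0)|\leq-\varpi rK/2+2\|T_\mu\|_F^2+O(1).
\]
Hence $\liminf_K\|T_\mu\|_F^2/K\geq\varpi r/4$, and \eqref{eq:frob} proves the theorem with $c=\varpi/8$. \qed

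\end{document}
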